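# Two-Level Dividend Strategies in a Renewal Risk Model With Phase-Type Interclaim Times and a Fixed Transaction Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats dividend maximization until ruin in a renewal risk model with phase-type interclaim times of any order. The phases are observed, the premium rate may depend on the phase, and each payment costs a fixed amount $K>0$. We ask when it is optimal, in each phase $i$, to wait until the surplus reaches a level $b_i$ and then pay it down to a level $a_i$. For claims with decreasing failure rate, this holds for every $K$. Letting $K\downarrow0$ then gives the optimality of a phase-wise barrier, which Tian and Liu proved for two phases and exponential claims. For every phase-type claim law, it holds once $K$ exceeds an explicit constant depending on that law only. For phase-type claims of order two, we find exactly which costs work for all arrival parameters, phase-dependent premium rates and discount rates. For Erlang(2) claims the threshold is half the mean claim. The sufficient conditions for $K>0$ also hold, with age-dependent levels and a constant premium rate, for any interclaim law with a bounded continuous hazard rate.

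*Keywords:* optimal dividend, phase-type distribution, transaction cost, $K$-convexity.

*MSC:* 60J25, 91G05, 93E20.

## 1. Introduction

Dividend maximization as a criterion in risk theory is due to De Finetti (1957). Azcue and Muler (2005) found that a barrier need not be optimal in the compound Poisson model with Erlang(2) claims. For spectrally negative Lévy processes, a barrier is optimal if the jump density is completely monotone (Loeffen, 2008) or, more generally, if the jump tail is log-convex (Loeffen and Renaud, 2010). When each payment has a fixed cost, a pair of levels replaces the barrier. Loeffen (2009) proved such a pair optimal for log-convex jump densities. Bai and Guo (2010), Thonhauser and Albrecher (2011), Avram et al. (2015) and Renaud (2023) also study fixed costs, all for a surplus with independent increments.

Less is known for renewal arrivals, where a constant barrier can fail (Albrecher and Hartinger, 2006). For exponential claims and no cost, Mishura and Schmidli (2012) proved a phase-wise barrier optimal under Erlang interclaim times. Tian and Liu (2020, Theorem 4.3) did the same for phase-type interclaim times of order two, and examined higher orders by a numerical iteration. Miao (2026), also without costs, proved an age-dependent barrier optimal for exponential claims and general interclaim times. Miao further showed that barriers fail, for some parameters, for every nonexponential claim law with continuous nondecreasing failure rate.

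We extend the theorem of Tian and Liu to any number of phases, to a fixed cost $K$, and to nonexponential claims. A *phase-wise two-level strategy* has levels $0\le a_i<b_i$. In phase $i$ it pays nothing below $b_i$, and it reduces any surplus of at least $b_i$ to $a_i$ at once. For a claim law $G$, let $\mathscr K(G)$ be the set of costs $K>0$ for which such a strategy is optimal under all phase-type arrivals, all phase-dependent premium rates and all discount rates. We assume that $G$ has a density $f$ with $yf(y)$ bounded, and treat three cases separately.

* **Decreasing failure rate (DFR).** We have $\mathscr K(G)=(0,\infty)$ if and only if $G$ is DFR (Theorem 4.2 and Corollary 5.2). The limit $K\downarrow 0$ contains the theorem of Tian and Liu (Corollary 4.3).
* **Phase-type claims of order two.** If such a law is not DFR, then $\mathscr K(G)=[\mu-1/r(\infty),\infty)$, where $\mu$ is the mean and $r$ the failure rate (Theorem 5.3).
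* **Phase-type claims of any order.** Here $\mathscr K(G)\supset[K_1,\infty)$ for an explicit $K_1=K_1(G)$. The same is true of all laws with bounded nondecreasing failure rate (Theorem 6.1).

The last two cases include laws for which barriers are known to fail. We know of no earlier sufficient cost that depends on the claim law alone, even for Poisson arrivals. Our necessity statements use phase-dependent premium rates. The sufficiency statements cover a constant rate as a special case.

The proofs use a variant of the $K$-convexity of Scarf (1960), in which $K$ is multiplied by the slope. Sethi and Cheng (1997) carried Scarf's method over to Markov-modulated inventories, and Veinott (1966) showed that monotonicity can replace convexity in part. The difficulty here is that ruin destroys this kind of concavity. We recover it from a bound on the marginal value after a claim in terms of the marginal value before it.

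Section 2 sets up the model, and Section 3 gives a criterion for optimality. Sections 4, 5 and 6 treat the three cases above. Section 7 drops the observability of the phases.

## 2. Model and assumptions

The phase process $J$ takes values in $\{1,\dots,n\}$. From phase $i$ it jumps to $j\ne i$, $j\le n+1$, with intensity $\lambda_{ij}$, and $\lambda_i=\sum_{j\ne i}\lambda_{ij}>0$. The state $n+1$ can be reached from every phase. A jump to it is a claim, after which $J$ restarts at once in phase $j$ with probability $\pi_j$. Let $N_t$ count the claims.

The claim sizes $Y,Y_1,Y_2,\dots$ are i.i.d. with law $G$ and independent of $(J,N)$. Put $\bar G=1-G$ and $r=f/\bar G$. The standing assumption $\sup_{y>0}yf(y)<\infty$ holds automatically in the three cases above. The surplus is
$$X_t=x+\int_0^tc_{J_s}\,ds-\sum_{k\le N_t}Y_k-D_t,\qquad c_i>0 .$$

A strategy $D$ is *admissible* if:

* it is nondecreasing, right-continuous and adapted to the phases and claims, with $D_{0-}=0$;
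* it never causes ruin itself, and it pays nothing from the ruin time $\inf\{t:X_t<0\}$ onward;
* when $K>0$, it is a step function with finitely many jumps on bounded intervals.

A claim is settled before a simultaneous payment. For $\delta>0$, the value function is
$$V_i(x)=\sup_D\mathbb E_{ix}\Big[\int_{[0,\infty)}e^{-\delta t}dD_t-K\sum_{t\ge0}e^{-\delta t}\mathbf 1_{\{D_t>D_{t-}\}}\Big].$$
A strategy is *optimal* if it attains $V_i(x)$ for all $i$ and $x\ge0$. We write
$$q_i=\lambda_i+\delta,\qquad \gamma=\max_i\lambda_i/q_i<1,\qquad \bar c=\max_ic_i .$$
Except in Corollary 4.3, we assume $K>0$.

## 3. The phase-wise two-level strategy

### 3.1. The value function

We work from one jump of $J$ to the next, as in Tian and Liu (2020, Section 5). A *plan* from $x$ in phase $i$ is a deterministic nondecreasing right-continuous step function $d$, with $d_{0-}=0$ and $x_t:=x+c_it-d_t\ge0$.

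Let $\mathcal V$ be the set of $n$-tuples of nondecreasing functions with $(x-K)^+\le v_i(x)\le x+\bar c/\delta$. For $v\in\mathcal V$ put
$$v_{n+1}(x)=\sum_{j\le n}\pi_j\mathbb E[v_j(x-Y);Y\le x],\qquad h_i=\sum_{j\ne i,\ j\le n+1}\lambda_{ij}v_j,$$
$$(\mathcal Tv)_i(x)=\sup_d\Big\{\sum_{t:\Delta d_t>0}e^{-q_it}(\Delta d_t-K)+\int_0^\infty e^{-q_it}h_i(x_t)\,dt\Big\}.\tag{3.1}$$
Let $\ell_s(\psi)$ denote the Lipschitz constant of $\psi$ on $[s,\infty)$. The comparison of plans in the next proof is standard; see, for example, Miao (2026, Lemma 4.1).

**Lemma 3.1.** *The operator $\mathcal T$ has a unique fixed point $v\in\mathcal V$. The functions $v_1,\dots,v_n$ are Lipschitz, and for $s>0$,*
$$\max_{i\le n}\ell_s(v_i)\le\max\{1,\gamma\ell_s(v_{n+1})\}.$$

*Proof.* Integration by parts gives
$$\sum_te^{-q_it}\Delta d_t=x+\int_0^\infty e^{-q_it}(c_i-q_ix_t)\,dt.\tag{3.2}$$
Hence $(\mathcal Tv)_i(x)\le x+\bar c/\delta$. Paying everything at once, or nothing, gives the lower bound $(x-K)^+$. A plan remains feasible from a larger surplus, so $(\mathcal Tv)_i$ is nondecreasing. Thus $\mathcal T$ maps $\mathcal V$ into itself, and it is a $\gamma$-contraction for the uniform distance.

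Given a plan $d$ from $x+\varepsilon$, use the plan $(d-\varepsilon)^+$ from $x$. It has no additional payment times. The two surpluses differ by $e_t=(\varepsilon-d_t)^+$, and the lower one equals $x+c_it$ while $e_t>0$. So the first reward exceeds the second by at most
$$\int_0^\infty e^{-q_it}\big[q_i(\varepsilon-e_t)+h_i(x+c_it+e_t)-h_i(x+c_it)\big]dt.\tag{3.3}$$

If $v_1,\dots,v_n$ are $L$-Lipschitz, then $v_{n+1}$ is the sum of $\sum_j\pi_jv_j(0)G$ and an $L$-Lipschitz function. Also,
$$\int_0^\infty[G(x+c_it+\varepsilon)-G(x+c_it)]\,dt\le\varepsilon/c_i.$$
By (3.3), $\mathcal Tv$ has Lipschitz constant at most $\max\{1,\gamma L\}+\max_i\lambda_i\bar c/(\delta c_i)$. This is at most $L$ for large $L$, so the fixed point is Lipschitz.

Finally, (3.3) gives $\ell_s(v_i)\le\max\{1,\gamma\max_{j\le n+1}\ell_s(v_j)\}$. The last assertion follows because $\gamma<1$. ∎

For the fixed point, define
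$$\mathcal Mv_i(y)=\max_{0\le a\le y}\{v_i(a)+y-a-K\},\qquad P_i=\{y:v_i(y)=\mathcal Mv_i(y)\}.$$
The *payment set* $P_i$ is closed. Paying first, or waiting first, in (3.1) shows that
$$v_i(y)\ge v_i(x)+y-x-K\qquad(x\le y),\tag{3.4}$$
$$v_i(x)\ge\int_0^te^{-q_iu}h_i(x+c_iu)\,du+e^{-q_it}v_i(x+c_it).\tag{3.5}$$

**Lemma 3.2.** *The path $x+c_it$ enters $P_i$ in finite time, and (3.5) is an equality up to that time. Each $v_i$ is strictly increasing, and $v_i=V_i$. It is optimal to wait outside $P_i$ and, on $P_i$, to pay down to the smallest maximizer in $\mathcal Mv_i$.*

*Proof.* Denote the integral in (3.5) by $F_x(t)$. Splitting a plan at its first payment gives
$$v_i(x)\le\max_{0\le t\le\infty}\{F_x(t)+e^{-q_it}\mathcal Mv_i(x+c_it)\},$$
where the second term is $0$ at $t=\infty$. Let $t^*$ be a maximizer. The right side of (3.5) is nonincreasing in $t$, and $\mathcal Mv_i\le v_i$. So that side is constant up to $t^*$.

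If $t^*=\infty$, then $v_i(y)=F_y(\infty)\le\gamma y+\text{const}$ for $y\ge x$, which contradicts $v_i(y)\ge y-K$. Thus $t^*<\infty$ and $x+c_it^*\in P_i$. Since $\mathcal Mv_i$ is strictly increasing, using the same $t^*$ from $x'>x$ gives $v_i(x')>v_i(x)$.

Each payment of the stated rule therefore exceeds $K$. It leads to a point outside $P_i$, because that point maximizes $v_i(a)-a$ among all lower points and $K>0$. So the rule defines a plan. By the equality in (3.5), this plan attains (3.1).

Let $\tau_k$ be the jump times of $J$, claims included. On $[\tau_k,\tau_{k+1})$, an admissible strategy follows a plan determined by the history at $\tau_k$ (Davis, 1993, Appendix A2). The reward in (3.1) is the conditional expectation of the discounted net dividends on this interval plus the discounted value of $v$ just after the next jump, taken as $0$ at ruin.

By induction, $v_i(x)$ is at least the expected discounted net dividends before $\tau_k$ plus a nonnegative remainder, with equality for the stated rule. The remainder is at most $\mathbb E[e^{-\delta\tau_k}(x+\bar c\tau_k+\bar c/\delta)]$, which tends to $0$. ∎

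From now on, let $\phi=\sum_i\pi_iV_i$ be the value just after a claim, extended by $0$ to $(-\infty,0)$. Let $g=\phi'$ a.e. on $(0,\infty)$. The value just before a claim is
$$W(y):=V_{n+1}(y)=\mathbb E\phi(y-Y)=\int_0^yw(s)\,ds,$$
where
$$w(y)=\int_{[0,y)}f(y-u)\,d\phi(u)=\phi(0)f(y)+\int_0^yf(y-u)g(u)\,du.\tag{3.6}$$
Put $\hat g(s)=\ell_s(\phi)$ and $\hat w(s)=\sup_{z\ge s}w(z)$. Both are finite for $s>0$, and Lemma 3.1 gives
$$\hat g(s)\le\max_{i\le n}\ell_s(V_i)\le\max\{1,\gamma\hat w(s)\},\qquad s>0.\tag{3.7}$$

By (3.6) and dominated convergence, $\hat w(\infty)\le\hat g(\infty)$. Then (3.7) forces $\hat w(\infty)\le1$. Hence
$$y^*=\sup\{y>0:\gamma w(y)>1\},\qquad \sup\emptyset=0,$$
is finite, and every $V_i$, $i\le n$, is $1$-Lipschitz on $[y^*,\infty)$.

### 3.2. A criterion for optimality

For a nondecreasing function $\psi$ and $0\le x\le y<z$, put
$$\Gamma\psi(x,y,z)=(y-x-K)\frac{\psi(z)-\psi(y)}{z-y}-\psi(y)+\psi(x),\qquad A(\psi)=\sup_{x,y,z}(\Gamma\psi)^+ .$$
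The expression $\Gamma\psi$ is linear in $\psi$, and it is nonpositive if $y-x\le K$. For $A\ge0$, rearranging shows that $A(\psi)\le A$ if and only if, for every $x$,
$$y\mapsto\frac{\psi(y)-\psi(x)+A}{y-x-K}\quad\text{is nonincreasing on }(x+K,\infty).\tag{3.8}$$
In particular, the triples with $z-y\le K$ already determine $A(\psi)$. Define $A_V=\max_{i\le n}A(V_i)$ and
$$A_W=\sup\big\{[(y-x-K)w(y)-W(y)+W(x)]^+:\ 0\le x\le y,\ \gamma w(y)>1\big\}.$$

**Proposition 3.3.** *The numbers $A_V$ and $A_W$ are finite, and $A_V\le\gamma A_W$. If $A_W=0$, a phase-wise two-level strategy is optimal.*

*Proof.* Since $yw(y)$ is bounded on $(0,y^*]$, we have $A_W<\infty$. If the slope $(V_i(z)-V_i(y))/(z-y)$ is at most $1$, then $\Gamma V_i(x,y,z)\le0$ by (3.4). A larger slope requires $y<y^*$. As $V_i$ is Lipschitz, $A_V<\infty$.

Next we show that
$$\Gamma W(x,y,z)\le A_W\qquad\text{if }x+K<y<y^*.\tag{3.9}$$
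Take $\theta\in(1/\gamma,\hat w(y))$ and $y'=\inf\{s\ge y:w(s)>\theta\}$. By the definition of $A_W$ and continuity of $W$,
$$W(y')-W(x)+A_W\ge(y'-x-K)\theta.$$
Also $W(y')-W(y)\le\theta(y'-y)$. Subtracting and letting $\theta\uparrow\hat w(y)$ proves (3.9).

Now fix $i$ and a triple with $y-x>K$ and $z-y\le K$. Move all three points upward at speed $c_i$. Stop at the first time $t$ at which an outer point is in $P_i$ or the middle point is at least $y^*$. Call the resulting triple $(x',y',z')$.

In $\Gamma$, the outer points have positive coefficients and the middle point has a negative one. Use (3.5) as an equality at the outer points and as an inequality at the middle point. With (3.9), this gives
$$\Gamma V_i(x,y,z)\le(1-e^{-q_it})\gamma\max\{A_V,A_W\}+e^{-q_it}\Gamma V_i(x',y',z').$$

Let $\sigma$ be the slope of $V_i$ between $y'$ and $z'$. There are three cases.

* If $y'\ge y^*$, then $\sigma\le1$.
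* If $z'\in P_i$ with maximizer $a$, then $a<z'-K\le y'$. Applying (3.4) to $a$ and $y'$ gives $\sigma\le1$.
* If $x'\in P_i$ with maximizer $a$ and $\sigma>1$, then
$$\Gamma V_i(x',y',z')=\Gamma V_i(a,y',z')+(x'-a)(1-\sigma)-K\le A_V-K.$$

Whenever $\sigma\le1$, we have $\Gamma V_i(x',y',z')\le0$. Therefore $A_V\le\max\{\gamma A_V,\gamma A_W,A_V-K\}$, which implies $A_V\le\gamma A_W$.

Suppose $A_W=0$, so that $A_V=0$. Let $b_i=\min P_i$, and let $a_i$ be the smallest maximizer in $\mathcal MV_i(b_i)$. Then $b_i>a_i+K$. The ratio $(V_i(y)-V_i(a_i))/(y-a_i-K)$ equals $1$ at $y=b_i$. It is nonincreasing by (3.8) and at least $1$ by (3.4). Thus
$$V_i(y)=V_i(a_i)+y-a_i-K,\qquad y\ge b_i.$$
So $P_i=[b_i,\infty)$, and the rule of Lemma 3.2 is the two-level strategy with levels $(a_i,b_i)$. ∎

## 4. Claims with decreasing failure rate

In this section $\bar G>0$ and $r$ is nonincreasing; equivalently, $\bar G$ is log-convex. Then $f$ is nonincreasing too. Examples are mixtures of exponential laws, Pareto (Lomax) laws, and gamma or Weibull laws with shape at most one.

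### 4.1. The concavity up to the cost

**Lemma 4.1.** *If $G$ is DFR, then $A_W\le A(\phi)$.*

*Proof.* Write $A=A(\phi)$. Fix $y$ with $w(y)>1$, and $0\le x<y-K$. We must show that
$$W(y)-W(x)+A\ge(y-x-K)w(y).$$
We first note that
$$\phi(t)-\phi(u)+A\ge(t-u-K)\theta\qquad(0\le u\le t,\ 0\le\theta\le\hat g(t)).\tag{4.1}$$
This is trivial if $t-u\le K$. Otherwise it follows from (3.8), since the ratio there is nonincreasing and dominates $g$ a.e.

*Step 1: a decomposition.* Let $\kappa\ge1$. Put $m(u)=\min\{\kappa,\hat g(u)\}$ for $u\ge0$ and $m(u)=\kappa$ for $u<0$, so that $m$ is nonincreasing. On $(-\infty,y]$ define
$$H(u)=\phi(u)-\int_0^{u^+}m,\qquad I(u)=\min_{[u,y]}H,\qquad R=H-I.$$
These functions are constant on $(-\infty,0)$ and Lipschitz on $[0,y]$. Moreover $I$ is nondecreasing, $R\ge0$ and $R(y)=0$. For $0<s\le y$, (3.6) becomes
$$w(s)=\Phi(s)+\int_{[0,s)}f(s-u)\,dR(u)+\mathbb E\,m(s-Y),\tag{4.2}$$
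where
$$\Phi(s)=\int_{[0,s)}f(s-u)\,dI(u)-\kappa\bar G(s).$$

We also have
$$\int_{[0,s)}f(z-u)\,dR(u)\le0\qquad\text{if }R(s)=0\text{ and }z\ge s.\tag{4.3}$$
Indeed, $u\mapsto f(z-u)$ is nonnegative and nondecreasing on $[0,s)$. It is therefore a mixture of indicators of intervals ending at $s$, and each such interval has nonpositive $dR$-mass.

*Step 2: the choice of $\kappa$.* For $\kappa=1$, (4.2) and (4.3) give $\Phi(y)\ge w(y)-1>0$. For $\kappa\ge\hat g(0)$, the function $H$ is nonincreasing on $[0,y]$. Then $\Phi(y)\le\phi(0)f(y)-\kappa\bar G(y)$, which is negative for large $\kappa$.

As $\kappa$ varies, $I$ varies continuously in the uniform norm, with a bounded Lipschitz constant on $[0,y]$. Its derivative thus varies weak-* continuously in $L^\infty[0,y]$, and its jump at $0$ varies continuously. Since $f\in L^1$, the value $\Phi(y)$ is continuous in $\kappa$. We fix $\kappa>1$ with $\Phi(y)=0$. By (4.2) and (4.3),
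$$w(y)\le\mathbb E\,m(y-Y).\tag{4.4}$$

*Step 3: $\Phi\ge0$ on $(0,y]$.* Suppose $\Phi(s_0)<0$, and let $s$ be the first zero of $R$ in $[s_0,y]$. Then $I$ is constant on $[s_0,s]$. For $u\ge0$, the function
$$z\mapsto\frac{f(z-u)}{\bar G(z)}=r(z-u)\exp\int_{z-u}^zr$$
is nonincreasing on $(u,\infty)$. (Loeffen and Palmowski (2026, Theorem 2) use monotone tail ratios for a similar sign argument.) Hence
$$\int_{[0,s)}f(z-u)\,dI(u)<\kappa\bar G(z),\qquad z\ge s.\tag{4.5}$$

If $\hat g(s)\le\kappa$, then $H$ is nonincreasing on $[s,y]$, so $I$ is constant there. Now (4.5) gives $\Phi(y)<0$, a contradiction.

If $\hat g(s)>\kappa$, then $m=\kappa$ on $[0,s]$. For all $z\ge s$, (3.6), (4.3) and (4.5) give
$$w(z)\le\kappa\bar G(z)+\kappa[\bar G(z-s)-\bar G(z)]+\hat g(s)G(z-s)\le\hat g(s).$$
By (3.7), $\hat g(s)\le\max\{1,\gamma\hat g(s)\}$. This is impossible because $\hat g(s)>1$.

*Step 4: the remaining terms.* We claim that, for all real $u\le v\le y$,
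$$R(v)-R(u)+\int_u^vm+A\ge(v-u-K)m(v).\tag{4.6}$$
There is a $t\in[u,v]$ with $R(v)-R(u)\ge H(t)-H(u)$. If $I(u)=I(v)$, take $t=v$. Otherwise take $t$ with $H(t)=I(u)$. Moreover,
$$H(t)-H(u)+A\ge\phi(t^+)-\phi(u^+)+A-\int_{u^+}^{t^+}m\ge(t^+-u^+-K)m(v)-\int_{u^+}^{t^+}m.$$
The last inequality is trivial for $t\le0$. For $t>0$ it follows from (4.1), since $m(v)\le\hat g(t)$. As $m\ge m(v)$ on the rest of $[u,v]$, (4.6) follows.

Finally, integrate (4.2) over $[x,y]$ and use Step 3, (4.6) and (4.4):
$$\begin{aligned}W(y)-W(x)+A&=\int_x^y\Phi+\mathbb E\Big[R(y-Y)-R(x-Y)+\int_{x-Y}^{y-Y}m+A\Big]\\&\ge(y-x-K)\,\mathbb E\,m(y-Y)\ge(y-x-K)w(y).\end{aligned}$$
∎

### 4.2. The optimality

**Theorem 4.2.** *Let $G$ be DFR. For phase-type interclaim times of any order, all $c_i>0$, all $\delta>0$ and all $K>0$, a phase-wise two-level strategy is optimal among all admissible strategies.*

*Proof.* Lemma 4.1, the linearity of $\Gamma$ and Proposition 3.3 give
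$$A_W\le A(\phi)\le A_V\le\gamma A_W<\infty.$$
So $A_W=0$, and Proposition 3.3 applies. ∎

**Corollary 4.3.** *Let $G$ be DFR and $K=0$. For any number of phases, each $V_i$ is concave and a phase-wise barrier strategy is optimal. Such a strategy pays out, in phase $i$, all surplus above a level $b_i^*$.*

*Proof.* We indicate the cost by a superscript. If $D$ is admissible for $K=0$, then $\varepsilon\lfloor D/\varepsilon\rfloor$ is admissible for $K>0$. It loses at most $\varepsilon$ in discounted dividends, and its discounted costs are at most $K(x+\bar c/\delta)/\varepsilon$. Since $V^K\le V^0$, we get $V^K\to V^0$ locally uniformly. Passing to the limit in $\Gamma V_i^K\le0$ gives concavity.

For $K>0$ and $x\le b_i$, Lemma 3.2 gives
$$V_i(x)=\int_0^{(b_i-x)/c_i}e^{-q_it}h_i(x+c_it)\,dt+e^{-q_i(b_i-x)/c_i}V_i(b_i).\tag{4.7}$$
Thus $c_iV_i'(b_i-)=q_iV_i(b_i)-h_i(b_i)$. Inequality (3.4) with $x=a_i$ is an equality at $y=b_i$, so $V_i'(b_i-)\le1$. Letting $t\downarrow0$ in (3.5) at $b_i$ gives $q_iV_i(b_i)-h_i(b_i)\ge c_i$. Hence
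$$q_iV_i(b_i)=c_i+h_i(b_i),\qquad V_i(x)=V_i(b_i)+x-b_i\quad(x\ge b_i).\tag{4.8}$$

The bounds defining $\mathcal V$ now give $\delta b_i\le q_iK+c_i+\lambda_i\bar c/\delta$. Along a sequence $K\downarrow0$, each $b_i$ therefore has a limit $b_i^*$, and (4.7) and (4.8) hold for $V^0$ and $b^*$.

These identities say that $V^0$ equals the expected discounted dividends of the barrier strategy before the first jump, plus the expected discounted value of $V^0$ after it. Iterating as in Lemma 3.2 shows that this strategy attains $V^0$. ∎

The case of two phases, a constant premium rate and exponential claims is Theorem 4.3 of Tian and Liu (2020).

## 5. 2-order phase-type distributed claims

### 5.1. A lower bound for the cost

The following bound applies to every claim law of Section 2. Define
$$K_0(G)=\operatorname*{ess\,sup}_{y:\,f(y)>0}\ \max_{0\le x\le y}\Big\{\int_x^y\bar G(s)\,ds-\frac{G(y)-G(x)}{r(y)}\Big\}.$$

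**Theorem 5.1.** *If $0<K<K_0(G)$, there is a model with phase-dependent premium rates in which no phase-wise two-level strategy is optimal.*

*Proof.* Put $\Psi_\alpha(s)=\alpha G(s)-\int_0^s\bar G$. Choose a Lebesgue point $y$ of $f$, and $\alpha_0$ slightly larger than $1/r(y)$, such that
$$\Psi_{\alpha_0}(y)<\max_{[0,y]}\Psi_{\alpha_0}-K.$$
Since $\Psi_{\alpha_0}'(y)>0$, there is a $z\in(y,y+K)$ with $\Psi_{\alpha_0}(z)>\Psi_{\alpha_0}(y)$.

As $\alpha$ increases, $\Psi_\alpha(z)-\Psi_\alpha(y)$ increases to infinity, while $\max_{[0,y]}\Psi_\alpha-\Psi_\alpha(y)\le y$. By continuity, for some $\alpha\ge\alpha_0$ the number $\max_{[0,y]}\Psi_\alpha-K$ lies strictly between $\Psi_\alpha(y)$ and $\Psi_\alpha(z)$. Write $\Psi=\Psi_\alpha$. Since $\Psi'\ge-1$ and $z-y<K$,
$$\Psi(y)<\max_{[0,y]}\Psi-K,\qquad \Psi(z)>\max_{[0,z]}\Psi-K.\tag{5.1}$$

Take $\delta=1$ and the following $k+2$ phases, with $\pi_1=1-k^{-2}$ and $\pi_{k+2}=k^{-2}$.

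| Phase | Premium rate | Only exit | Intensity |
|---|---|---|---|
| $i\le k$ | $k(K+\alpha)$ | phase $i+1$ | $k^2$ |
| $k+1$ | $1/k$ | claim | $k^{-2}$ |
| $k+2$ | $1$ | claim | $k$ |

Let $S$ be the passage time from phase $1$ to phase $k+1$, and let $L=k(K+\alpha)S$ be the premium earned meanwhile. As $k\to\infty$, we have $S\to0$ and $L\to K+\alpha$ in $L^2$. The expected discounted premium after $S$ is at most $1/k+\bar ck^{-2}=O(1/k)$. One may pay everything at $S$, and any strategy that pays at all incurs the cost $K$ at its first payment. Hence
$$\mathbb E[e^{-S}(s+L-K)]\le V_1(s)\le\mathbb E(s+L-K)^++O(1/k).$$
Also $V_{k+2}(s)\le s+O(k)$. So $\phi(s)\to s+\alpha$ and $W(s)-s\to\Psi(s)$ locally uniformly, with $0\le W(s)\le s+O(1)$.

Put $U_k(s)=V_{k+2}(s)-s$. For fixed $t>0$, the right side of (3.5), started from $s$ in phase $k+2$, tends to $s+\Psi(s)$. Thus $\liminf U_k(s)\ge\Psi(s)$. By (3.1) and (3.2),
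$$U_k(s)\le\int_0^\infty e^{-(k+1)t}\Big[1+k\max_{0\le u\le s+t}(W(u)-u)\Big]dt,$$
so $\limsup\max_{[0,z]}U_k\le\max_{[0,z]}\Psi$.

Suppose a two-level strategy is optimal for every $k$. If $b_{k+2}\le z$ for infinitely many $k$, then $U_k(z)\le\max_{[0,z]}U_k-K$ for those $k$. This contradicts the second inequality in (5.1).

Otherwise, for large $k$, the strategy pays nothing in phase $k+2$ on $[y,z]$. Then (3.5) is an equality at $y$ with $t=z-y$, so $U_k(y)\to\Psi(y)$. But $U_k(y)\ge\max_{[0,y]}U_k-K$ by (3.4). This contradicts the first inequality in (5.1). ∎

**Corollary 5.2.** *For a claim law as in Section 2, $\mathscr K(G)=(0,\infty)$ if and only if $G$ is DFR.*

*Proof.* Theorem 4.2 gives one direction. For the other, Theorem 5.1 gives $K_0(G)=0$. With $T(y)=\int_0^y\bar G$, this means that the ratio $(G(y)-G(x))/(T(y)-T(x))$ has a nonpositive derivative in $y$, a.e. where $\bar G>0$.

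So $G$ is a concave function of $T$, and its slope $r$ has a nonincreasing version. This is the total-time-on-test criterion of Barlow and Campo (1975). In particular, $\int_0^yr$ cannot diverge at a finite $y$, so $\bar G>0$ everywhere. ∎

### 5.2. The exact threshold

A phase-type generator of order two has real eigenvalues $-\beta_1\ge-\beta_2$. Together with $f(0+)$, they determine the law. If $f(0+)\ge\beta_1$, the law is a mixture of exponentials and hence DFR. Otherwise it is the law of
$$Y=E_1+BE_2,\qquad E_j\sim\mathrm{Exp}(\beta_j),\quad \beta_1\le\beta_2,\quad B\sim\mathrm{Bernoulli}(p),\tag{5.2}$$
with independent terms and $p=1-f(0+)/\beta_1\in(0,1]$.

**Theorem 5.3.** *For the claims (5.2), $\mathscr K(G)=[p/\beta_2,\infty)$.*

*Proof.* Put $K^*=p/\beta_2$. Since $r(y)\to\beta_1$, taking $x=0$ and $y\to\infty$ gives $K_0(G)\ge\mathbb EY-1/\beta_1=K^*$. By Theorem 5.1, no smaller cost lies in $\mathscr K(G)$.

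For the converse, fix $y$ with $\theta:=w(y)>1$, and $0\le x\le y$. By Proposition 3.3, it suffices to prove
$$W(y)-W(x)\ge(y-x-K^*)\theta.\tag{5.3}$$
Let $w_1$ and $w_2$ be the functions (3.6) for the claims $E_1$ and $E_1+E_2$, with the same $\phi$. Put $\eta=w_1-w_2$. Then $\eta(0)\ge0$ and
$$w=w_1-p\eta,\qquad w_1'=\beta_1(g-w_1),\qquad w_2'=\beta_2\eta.\tag{5.4}$$

Let $s>0$. By (3.7) and (5.4), both $w_1$ and $w_2$ are at most $\max\{1,\gamma\hat w(s),w_1(s),w_2(s)\}$ on $[s,\infty)$. Since $\gamma<1$, we get $\hat w(s)\le\max\{1,w_1(s),w_2(s)\}$. Therefore $g\le\max\{w_1,w_2\}$ a.e. on the interval $\mathcal J=\{s>0:\hat w(s)>1\}$.

Almost everywhere on $\mathcal J\cap\{\eta\ge0\}$, we thus have $w_1'\le0$ and $\eta'\le0$. Let $s_0=\inf\{s\ge0:\eta(s)\le0\}$. Within $\mathcal J$, the function $w_1$ is nonincreasing before $s_0$, and $\eta\le0$ after $s_0$. On the latter part,
$$w'=(1-p)\beta_1(g-w)+p\big(\beta_2-(1-p)\beta_1\big)\eta\le(1-p)\beta_1(g-w).$$

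Take $s\in[s_0,y]$ with $s>0$, and put $\kappa=\max\{\theta,\gamma\hat w(s)\}$. Then $g\le\kappa$ a.e. on $[s,\infty)$, and $w(z)\ge\kappa$ for some $z\ge s$, necessarily in $\mathcal J$. By the last display, $e^{(1-p)\beta_1u}(w(u)-\kappa)$ is nonincreasing on $[s,z]$. Hence $w(s)\ge\kappa\ge\theta$. This proves (5.3) if $x\ge t:=\min\{s_0,y\}$.

Now let $x<t$. We have $w=w_1-K^*w_2'$ and $w_2(t)\le w(t)\le w_1(t)$, so
$$W(t)-W(x)\ge(t-x)w_1(t)-K^*w_2(t)\ge(t-x-K^*)w(t).$$
The left side is also nonnegative, and $w(t)\ge\theta$. It is therefore at least $(t-x-K^*)\theta$. Adding $W(y)-W(t)\ge(y-t)\theta$ gives (5.3). ∎

**Example 5.4.** Let $f(y)=ye^{-y}$, the claim density in the counterexample of Azcue and Muler (2005). For $K\ge1$, a two-level strategy is optimal in every model of Section 2, including every compound Poisson model. For each $K\in(0,1)$, this fails in some model with phase-dependent premium rates.

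## 6. Phase-type distributed claims of any order

We assume that there are positive constants $\beta,\rho,t_0,C$ such that
$$r\le\beta,\qquad r\ge\rho\ \text{ on }[t_0,\infty),\qquad \bar G(t+v)\le C\bar G(t)\bar G(v)\quad(t,v\ge0).\tag{6.1}$$
A law with bounded nondecreasing failure rate satisfies (6.1) with $C=1$. This includes the gamma laws with shape at least one.

Every phase-type law on $(0,\infty)$ also satisfies (6.1). To see this, delete the states that are never visited. Let $p_j(t)$ be the probability of being in state $j$ at time $t$, and let $\bar G_j$ and $f_j$ be the tail and density started from $j$. The three conditions are checked as follows.

* The failure rate is at most the largest exit intensity.
* We have $f(t+1)=\sum_jp_j(t)f_j(1)\ge\bar G(t+1)\min_jf_j(1)$, and this minimum is positive.
* We have $\bar G(v)\ge\bar G(v+1)\ge p_j(1)\bar G_j(v)$ and $\bar G(t+v)=\sum_jp_j(t)\bar G_j(v)$. So $C=1/\min_jp_j(1)$ works.

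Put $\mu=\mathbb EY$, $\mu_2=\mathbb EY^2$ and
$$M=\frac{2t_0}{1-e^{-\rho t_0}},\qquad C_1=\frac{C^2\beta M(\mu+\beta\mu_2/2)e^{2\beta t_0}}{\rho t_0},\qquad K_1=\mu+4t_0+C_1 .$$

**Theorem 6.1.** *Assume (6.1) and $K\ge K_1$. For phase-type interclaim times of any order, all $c_i>0$ and all $\delta>0$, a phase-wise two-level strategy is optimal.*

*Proof.* Fix $y$ with $\theta:=w(y)>1$, and $0\le x\le y$. By Proposition 3.3, it suffices to show that $\int_x^y(\theta-w)\le K_1\theta$. Consider the continuous function
$$\Lambda(s)=\phi(s)-W(s)=\int_{[0,s]}\bar G(s-u)\,d\phi(u).$$
Let $s_0$ be the first point of $[x,y]$ where $\Lambda\le M\theta$, or $y$ if there is none.

*The interval $[x,s_0]$.* For $x\le s<s_0$,
$$W(s+2t_0)-W(s)\ge\int_{[0,s]}[\bar G(s-u)-\bar G(s-u+2t_0)]\,d\phi(u)\ge(1-e^{-\rho t_0})\Lambda(s)\ge2t_0\theta.$$
Cut $[x,s_0]$ into blocks of length $2t_0$ and one shorter block. This gives
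$$\int_x^{s_0}(\theta-w)\le2t_0\theta.\tag{6.2}$$

*The interval $[s_0,y]$.* We may assume $s_0<y$, so that $\Lambda(s_0)\le M\theta$. For $s\in(s_0,y]$, put $m(s)=\max\{\theta,\gamma\hat w(s)\}$. This function is nonincreasing. By (3.7), $g\le m(s)$ a.e. on $[s,\infty)$, and in particular $e:=m-g\ge0$ a.e.

There is a $z\ge s$ with $w(z)\ge m(s)$. Splitting (3.6) at $s$ gives
$$m(s)\le\int_{[0,s)}k(s-u)\,d\phi(u),\qquad k(v)=\frac{f(z-s+v)}{\bar G(z-s)}.\tag{6.3}$$
Here $k$ is a probability density. By (6.1), $k\le C\beta\bar G$ everywhere, and $k\ge\rho e^{-2\beta t_0}$ on $[t_0,2t_0]$. Thus $m(s)\le C\beta\Lambda(s)$. Letting $s\downarrow s_0$ shows that $m\le C\beta M\theta$ on $(s_0,y]$.

Insert $g=m-e$ on $(s_0,s)$ into (6.3), and use $\int k=1$ and (6.1). We obtain
$$\rho e^{-2\beta t_0}\int_{s_0}^s\mathbf 1_{\{t_0\le s-u\le2t_0\}}e(u)\,du\le C^2\beta M\theta\,\bar G(s-s_0)+C\beta\int_{s_0}^s\bar G(s-u)[m(u)-m(s)]\,du.$$
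Now integrate over $s\in(s_0,y)$. For $0<v<y-s_0$,
$$\int_{s_0}^{y-v}[m(u)-m(u+v)]\,du\le vC\beta M\theta,$$
and $\int_0^\infty v\bar G(v)\,dv=\mu_2/2$. It follows that the integral of $e$ over $(s_0,y-2t_0)$, which may be empty, is at most $C_1\theta$. Since $(\theta-g)^+\le\min\{e,\theta\}$,
$$\int_{s_0}^y(\theta-g)^+\le(C_1+2t_0)\theta.$$

Finally, (3.6) gives
$$\theta-w(s)\le\theta\bar G(s-s_0)+\int_{s_0}^sf(s-u)(\theta-g(u))^+du.$$
Hence $\int_{s_0}^y(\theta-w)\le(\mu+C_1+2t_0)\theta$. Adding (6.2) completes the proof. ∎

## 7. Unobserved phases

Suppose now that only the claims are observed, the premium rate is a constant $c$, and the interclaim law has a bounded continuous hazard rate $\lambda(\cdot)$. Every phase-type law has such a hazard rate. The phase is replaced by the *age* $s$, the time since the last claim.

**Theorem 7.1.** *Let $K>0$, and assume one of the following:*

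* *$G$ is DFR;*
* *$G$ is given by (5.2) and $K\ge p/\beta_2$;*
* *$G$ satisfies (6.1) and $K\ge K_1$.*

*Then a two-level strategy with Borel levels $0\le a(s)<b(s)\le\infty$ is optimal.*

*Proof.* Put $q=\lambda+\delta$, $\gamma=\sup\lambda/q<1$ and $\mathcal E(s,t)=\exp(-\int_s^{s+t}q)$. Define $(\mathcal Tv)(s,x)$ by (3.1), with $\mathcal E(s,t)$ in place of $e^{-q_it}$ and $\lambda(s+t)\mathbb E[v(0,x_t-Y);Y\le x_t]$ in place of $h_i(x_t)$. The estimates of Lemma 3.1 use only the boundedness of $\lambda$ and the relations
$$\lambda\le\gamma q,\qquad\int_0^\infty q(s+t)\mathcal E(s,t)\,dt=1.$$
They therefore hold uniformly in $s$.

The fixed point is also continuous in $s$. Indeed, payments smaller than $K$ can be deleted from a plan without loss. For the remaining plans, the reward is continuous in $s$ uniformly over plans. This follows from $|\log\mathcal E(s,t)-\log\mathcal E(s',t)|\le|s-s'|\sup\lambda$ and dominated convergence. Hence the payment set is closed in $(s,x)$.

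The proofs of Lemma 3.2 and Proposition 3.3 use this closedness and the motion between jumps. That motion is now $(s+t,x+ct)$, and the three points of a triple keep a common age. Both proofs therefore apply with $\phi=V(0,\cdot)$ and $A_V=\sup_sA(V(s,\cdot))$.

The bounds on $A_W$ in Lemma 4.1 and Theorems 5.3 and 6.1 use only (3.6), (3.7) and the fact that $\phi$ is nonnegative, nondecreasing and Lipschitz on $[0,\infty)$. So $A_W=A_V=0$. At each age, the payment set is then a half-line $[b(s),\infty)$ with a single smallest maximizer $a(s)$, or it is empty. In the latter case put $a(s)=0$ and $b(s)=\infty$. The levels are Borel because the payment set is closed and $V$ is continuous. ∎

## 8. Conclusion

The optimality of a phase-wise barrier for two phases and exponential claims is a limiting case of a result about fixed costs. With any number of phases, two levels per phase are optimal at every positive cost for DFR claims. For phase-type claims they are optimal at every sufficiently large cost, with a bound independent of the arrivals, the premiums and the discount rate.

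We found the exact threshold for DFR claims and for phase-type claims of order two. For higher orders we have only the bounds $K_0(G)$ and $K_1$, and $K_1$ is not claimed to be sharp. The lower bound uses phase-dependent premiums, so the threshold under a constant premium rate may be smaller.
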